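# Low-Rank Robust Aggregation of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed robust PCA of Feng, Xu and Mannor fuses $k$ projection matrices of rank $d$ by their geometric median. The result survives faulty machines, but its rank can be $kd$, and rounding it to rank $d$ is discontinuous. We ask how small the rank of a continuous fault-tolerant aggregator can be. We show that rank $2d$ suffices for any minority of faulty machines. In infinite dimension, $2d$ is optimal if and only if $d\le2$ or $d$ is twice a prime power. The lower bound also holds in every sufficiently large finite dimension. We then treat two concrete classes of aggregators. For Lipschitz aggregators the threshold is $2d$ for every $d$: below it, the Lipschitz constant grows almost like the square root of the ambient dimension. For aggregators that return a subspace of fixed dimension, one faulty machine defeats every choice short of the whole of $\mathbb R^p$. In infinite dimension, tolerating $f$ faults takes exactly $(f+1)d$ dimensions.

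## 1 Introduction

The fusion step of distributed principal component analysis (PCA) has two tasks: (1) to withstand machines that report wrong subspaces, and (2) to return something of low rank, since the purpose of PCA is to reduce dimension. It should also be continuous. Otherwise two nodes holding slightly different copies of the same messages may reach entirely different answers.

Feng, Xu and Mannor [16] let each of $k$ machines send a projector of rank $d$, and return the geometric median of these projectors in Frobenius norm. This accomplishes the first task. For odd $k$ the median is unique, and hence continuous. However, unless the median equals one of the messages, its first-order condition makes it a combination of all of them with positive weights. Its range is then the sum of all $k$ subspaces, which can have dimension $kd$. Keeping the top $d$ eigenvectors repairs the rank, but jumps when eigenvalues cross.

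This suggests a question: *what is the smallest rank of a continuous aggregator that tolerates faulty machines?*

We give three answers, according to what is asked of the aggregator.

1. *Continuity alone.* Rank $2d$ is enough, however many machines there are. Whether it is necessary depends on the prime factorization of $d$. In infinite dimension, the minimal ranks for $d=1,\dots,7$ are $2,4,5,8,9,12,13$.
2. *Lipschitz continuity.* Rank $2d$ is attained with an absolute Lipschitz constant. No smaller rank allows a constant independent of the dimension.
3. *Constant rank.* In $\mathbb R^p$ not a single dimension can be discarded. In infinite dimension, each tolerated fault costs exactly $d$ more dimensions.

### 1.1 Related Works

Rules for aggregating subspaces are of two kinds. Convex rules take the mean or geometric median of projectors [16, 20], and their rank grows with the number of machines used. Rules of rank $d$ round, align or select among the messages [8, 15, 23], and have discontinuities. Our algorithm starts from a smoothed form of the selection rule of Nemirovski and Yudin, as developed by Hsu and Sabato [18].

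The closest impossibility results come from topological social choice [9, 13, 26], from Taylor's study of continuous operations satisfying identities [25], and from Ellis's work on singularities of plane fitting [14]. In our setting they concern outputs of rank exactly $d$. We know of no earlier lower bound for larger ranks. We borrow from this literature the additivity of an aggregator on homotopy groups.

Prime powers govern several other topological problems, including Borsuk–Ulam and Tverberg theorems [2, 4, 21] and the rank filtration of K-theory [1]. Equivariant sphere maps of degree zero appear in Conner and Montgomery [10]. The idea of using such maps to remove all obstructions is taken from [2, 3]. Our main lower bound rests on published theorems about maps out of classifying spaces [6, 7, 12]. Using concentration of measure to obtain approximate symmetry follows Gromov and Milman [17].

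## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal H=\mathbb R^p$ with $p>d$, or $\mathcal H=\ell_2$ when $p=\infty$. We write $\|\cdot\|$ for the operator norm and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Let $\mathrm{Gr}_d$ be the set of $d$-dimensional subspaces of $\mathcal H$. We identify a subspace $V$ with its orthogonal projector $P$. There are $k$ machines, of which at most $f$ are faulty, where $1\le f<k/2$.

The mean and the geometric median both take values in the convex hull of $\mathrm{Gr}_d$,
$$\mathcal F=\{M \text{ of finite rank}:\ 0\preceq M\preceq I,\ \operatorname{tr}M=d\}.$$
Every element of $\mathcal F$ has rank at least $d$. In particular, a rule cannot abstain by returning zero.

**Definition 1 (Aggregator).** An aggregator is a continuous map $A:\mathrm{Gr}_d^k\to\mathcal F$. Its rank is the supremum of the ranks of its values. It is $L$-Lipschitz if $\|A(\mathbf P)-A(\mathbf P')\|\le L\max_j\|P_j-P_j'\|$.

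**Definition 2 (Fault Tolerance).** An aggregator tolerates $f$ faults if $V\cap\ker A(\mathbf P)=\{0\}$ whenever at least $k-f$ inputs equal $V$.

This requirement is deliberately weak. It only asks that no true direction be lost completely when all honest machines report the exact truth. We denote by $r^\star$ the least rank of an aggregator that tolerates $f$ faults.

### 2.2 Spectral Bundles

Let $\mathcal M_r$ be the set of positive semidefinite operators with rank between $d$ and $r$. Wherever $\lambda_i>\lambda_{i+1}$, the span $E_i$ of the top $i$ eigenvectors varies continuously and forms a vector bundle.

We use two facts about Stiefel–Whitney classes [19]. First, $w(E\oplus E')=w(E)w(E')$, and $w_i(E)=0$ for $i>\operatorname{rank}E$. Second, the mod 2 cohomology of a product of copies of $\mathrm{Gr}_d(\mathbb R^n)$ is generated by the classes $w_1,\dots,w_d$ of the tautological bundles $\gamma_j$ of the factors, with no relations in degrees at most $n-d$.

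The following lemma turns fault tolerance into a statement about homotopy.

**Lemma 1.** Let $M:X\to\mathcal M_r$ and $P:X\to\mathrm{Gr}_d$ be continuous, with $M(x)$ injective on the range of $P(x)$ for every $x$. Then $M$ and $P$ are homotopic as maps into $\mathcal M_r$.

*Proof.* First follow $M^{1/2}((1-t)I+tP)M^{1/2}$. Its rank is that of $M$ for $t<1$, and is $d$ for $t=1$. Then follow $T_tPT_t$ with $T_t=(1-t)M^{1/2}+tI$, which has rank $d$ throughout. ∎

## 3 Low-Rank Robust Aggregation

We first describe the algorithm behind all our upper bounds, and then present the main result.

### 3.1 The Aggregation Framework

The algorithm returns a projector when enough machines agree, and moves to a fixed default $P_0\in\mathrm{Gr}_d$ as their agreement weakens. The move follows a *contraction*, meaning a continuous map $H:\mathrm{Gr}_d\times[0,1]\to\mathcal F$ with $H(P,0)=P$ and $H(P,1)=P_0$.

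**Algorithm 1.** *Input:* projectors $P_1,\dots,P_k$, the number $f$, and a contraction $H$.

1. Let $R_j$ be the $(k-f)$-th smallest of $\|P_j-P_1\|,\dots,\|P_j-P_k\|$. Let $R=\min_jR_j=R_{j^*}$.
2. If $R>1/16$, output $P_0$.
3. Put $a_j=(3R-R_j)_+$ and $\bar P=\sum_ja_jP_j/\sum_ja_j$. If $R=0$, put $\bar P=P_{j^*}$.
4. Let $\widehat P$ project onto the top $d$ eigenvectors of $\bar P$, and put $s=(32R-1)_+$.
5. Output $H(\widehat P,s)$.

**Theorem 1 (Rank $2d$ Suffices).** For every contraction, Algorithm 1 is an aggregator. If at least $k-f$ inputs are within $\varepsilon$ of $P^\star\in\mathrm{Gr}_d$, then its output is within $64\varepsilon$ of $P^\star$. For $H(P,s)=(1-s)P+sP_0$, it has rank at most $2d$ and is $274$-Lipschitz.

*Proof.* Any two sets of $k-f$ machines intersect, so $\|P_i-P_j\|\le R_i+R_j$. Since $\bar P$ is a convex combination of inputs with $R_j\le3R$,
$$\|P_i-\bar P\|\le R_i+3R\quad\text{for all }i.\tag{1}$$
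The $k-f$ inputs nearest to $P_{j^*}$ have $R_j\le2R$. Hence $a:=\sum_ja_j\ge kR/2$.

Take two inputs at distance $\delta$, mark the second by primes, and assume $R'\le R$. If $R=0$, the two majorities intersect and $\|\bar P-\bar P'\|\le\delta$. Otherwise, $\sum_ja_j'(P_j'-\bar P')=0$ gives
$$a(\bar P-\bar P')=\sum_ja_j(P_j-P_j')+\sum_j(a_j-a_j')(P_j'-\bar P').$$
We have $|R_j-R_j'|\le2\delta$ and $|a_j-a_j'|\le\min(8\delta,2R)$. If $a_j+a_j'>0$, then (1) gives $\|P_j'-\bar P'\|\le6R+2\delta$. Each term of the last sum therefore has norm at most $52R\delta$, and
$$\|\bar P-\bar P'\|\le105\,\delta.$$

When $R\le1/16$, (1) gives $\|\bar P-P_{j^*}\|\le1/4$. Thus $d$ eigenvalues of $\bar P$ are at least $3/4$ and the others are at most $1/4$. On operators with this property, passing to the top eigenprojector is $2$-Lipschitz by the Davis–Kahan theorem [11]. The two branches of the algorithm agree at $R=1/16$, so the output is continuous. Extended by $1$ for $R>1/16$, the parameter $s$ is $64$-Lipschitz. The linear contraction therefore gives the constant $2\cdot105+64=274$.

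For accuracy, note that $R\le2\varepsilon$ and $\|P_j-P^\star\|\le R_j+\varepsilon$ for all $j$. Hence $\|\bar P-P^\star\|\le7\varepsilon$. If $\varepsilon\le1/64$, then $s=0$ and the error is at most $14\varepsilon$. Otherwise the error is at most $1<64\varepsilon$. ∎

### 3.2 Main Results: The Minimal Rank

Put $m(1)=1$. For $d\ge2$, let $m(d)$ be the largest integer not exceeding $d$ of the form $2\ell^a$, with $\ell$ prime and $a\ge0$.

**Theorem 2 (Minimal Rank).**

(a) There is a finite $p_0(d,k)$ such that $d+m(d)\le r^\star\le2d$ whenever $p_0\le p\le\infty$.

(b) If $m(d)<d$ and $p=\infty$, then $r^\star\le2d-1$. This rank is attained with the error bound of Theorem 1.

Consequently, for $p=\infty$, we have $r^\star=2d$ if and only if $m(d)=d$.

In words, once one fault must be tolerated the rank nearly doubles, since $m(d)=d-o(d)$ by the prime number theorem. Neither bound depends on the number of faults.

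**Remark 1 (Concrete values).** The theorem determines $r^\star$ whenever $d-m(d)\le1$. This covers every $d\le19$ except $12$ and $13$.

*Table 1: The minimal rank for $p=\infty$.*

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $r^\star$ | 2 | 4 | 5 | 8 | 9 | 12 | 13 | 16 | 17 | 20 | 21 | 22 or 23 |

**Remark 2 (Added coordinates).** The proofs show that (b) holds for finite $p$ if the output may act on $\mathbb R^p\oplus\mathbb R^d$, and that (a) remains true however many coordinates are added.

The lower bound needs three published results. Fix a prime $\ell$ and a finite $\ell$-group $G$. Write $Z^\wedge$ for the Bousfield–Kan $\ell$-completion of $Z$, and $[X,Z]$ for the set of homotopy classes of maps. Completion preserves the set of components. For a compact Lie group $K$, the space $BK^\wedge$ is $\ell$-complete and has the mod $\ell$ cohomology of $BK$ [5].

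* **(F1)** [12; 6, §2]. The components of $\mathrm{Map}(BG,BK^\wedge)$ correspond, through $\rho\mapsto B\rho$, to conjugacy classes of homomorphisms $\rho:G\to K$. The component of $\rho$ is equivalent to $BC_K(\rho)^\wedge$, where $C_K(\rho)$ is the centralizer of its image.
* **(F2)** [7, Proposition 4.2]. Let $(Z_\sigma)$ be a diagram of spaces indexed by a finite poset. Suppose that for all $\sigma$ and all $G_0\le G$, the space $\mathrm{Map}(BG_0,Z_\sigma)$ is $\ell$-complete and has finite mod $\ell$ cohomology in each degree. Then the natural map
$$\big(\operatorname{hocolim}_\sigma\mathrm{Map}(BG,Z_\sigma)\big)^\wedge\to\mathrm{Map}\big(BG,(\operatorname{hocolim}_\sigma Z_\sigma)^\wedge\big)$$
is a homotopy equivalence.
* **(F3)** [24]. Let $Y$ be simply connected, with finitely generated homology in each degree. For CW complexes $X$, the sets $[X,Y^\wedge]$ carry compact Hausdorff topologies that are natural in $X$. Moreover, $[X,Y^\wedge]$ is the inverse limit of the corresponding sets for the finite subcomplexes of $X$.

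We apply these to a space of weighted flags. Fix $r>d$. For nonempty $\sigma\subseteq\{d,\dots,r\}$, let $\mathrm{Fl}_\sigma$ be the space of nested subspaces of $\ell_2$ whose dimensions are the elements of $\sigma$. Forgetting subspaces makes these spaces a diagram. Put
$$Y=\operatorname{hocolim}_\sigma\mathrm{Fl}_\sigma=\Big(\coprod_\sigma\Delta^\sigma\times\mathrm{Fl}_\sigma\Big)\Big/\sim,$$
where $\Delta^\sigma$ is the simplex of weights on $\sigma$, and subspaces of weight zero are forgotten.

There is a continuous map $\Psi:\mathcal M_r\to Y$. With $g_i=\lambda_i-\lambda_{i+1}$ for $d\le i\le r$, it gives $E_i$ a weight proportional to $(g_i-\frac12\max_jg_j)_+$. Some gap is positive because $\lambda_d>0=\lambda_{r+1}$. Near a given operator, $\Psi$ factors continuously through $\Delta^\sigma\times\mathrm{Fl}_\sigma$, where $\sigma$ indexes the positive gaps of that operator. On $\mathrm{Gr}_d$, it is the inclusion of $\mathrm{Fl}_{\{d\}}$.

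**Lemma 2.** The space $Y$ satisfies the hypotheses of (F3). Naturally in $G$, the set $[BG,Y^\wedge]$ is the set of isomorphism classes of real representations of $G$ with dimension in $[d,r]$, modulo the equivalence generated by $W\sim W\oplus N$. A representation $W$ corresponds to its classifying map into $\mathrm{Fl}_{\{\dim W\}}$.

*Proof.* For $\sigma=\{i_0<i_1<\cdots\}$, the space $\mathrm{Fl}_\sigma$ is a classifying space of $O(i_0)\times O(i_1-i_0)\times\cdots$. The homology of $Y$ is thus finitely generated in each degree, by Mayer–Vietoris.

The flag spaces are connected and the indexing complex is a simplex. So $\pi_1(Y)$ is generated by the groups $\pi_1(\mathrm{Gr}_i)=\mathbb Z/2$. The generator of this group turns a line through the angle $\pi$ while fixing a complementary $(i-1)$-plane. For $i>d$ it contracts through $\mathrm{Fl}_{\{i-1,i\}}$. For $i=d$ it is homotopic to the generator for $d+1$, by adding a fixed line. Hence $Y$ is simply connected.

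By (F1), the diagram $(\mathrm{Fl}_\sigma^\wedge)$ satisfies the hypotheses of (F2). The map from $Y$ to its homotopy colimit is a mod $\ell$ homology equivalence, so the two have the same completion. Taking components in (F2) gives
$$[BG,Y^\wedge]=\operatorname{colim}_\sigma[BG,\mathrm{Fl}_\sigma^\wedge].$$
By (F1), the term at $\sigma$ consists of tuples of representations $(W,N_1,N_2,\dots)$ of dimensions $i_0,i_1-i_0,\dots$. Its maps to the one-element subsets of $\sigma$ take partial sums. This is the stated quotient. ∎

*Proof of Theorem 2(a).* The upper bound is Theorem 1. For $d=1$ we only need to exclude constant rank one, which Theorem 4 below does independently. So let $m=m(d)=2q$ with $q=\ell^a$, and put $r=d+m-1$.

Suppose the claim fails. Then, for inputs in each finite-dimensional coordinate subspace of $\ell_2$, there is an aggregator of rank at most $r$ that tolerates one fault.

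*Step 1: a family of inputs.* Let $Q$ be the group acting on $U=\mathbb C^q$ that is generated by the cyclic shift and by the diagonal matrices of $\ell^2$-th roots of unity. It is a finite $\ell$-group. The coordinate planes are irreducible and pairwise non-isomorphic real representations of the diagonal subgroup, and the shift permutes them transitively. So $U$ is an irreducible real representation of dimension $m$.

Put $V=U\oplus\mathbb R^{d-m}$, with trivial action on the second summand. Choose a model $X$ of $BQ$ with finite skeleta $X_n$. Let $\varphi:X\to\mathrm{Gr}_d$ classify $V$, with each $\varphi(X_n)$ inside a finite-dimensional Grassmannian.

*Step 2: passage to the limit.* Let $\delta_j:X^2\to X^k$ put the second argument in position $j$ and the first argument elsewhere. Compose $\varphi^k$ with one of the assumed aggregators, and then with $\Psi$. This gives $F_n:X_n^k\to Y^\wedge$. By Lemma 1,
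$$F_n\circ\delta_j\simeq\Psi\circ\varphi\circ\mathrm{pr}_1\quad\text{on }X_n^2,\qquad j=1,\dots,k.\tag{2}$$
By (F3), the classes satisfying (2) form an inverse system of nonempty compact Hausdorff spaces, whose limit is nonempty. Again by (F3), there is a map $F:X^k\to Y^\wedge$ satisfying (2) on all of $X^2$.

*Step 3: a contradiction.* By Lemma 2, $F$ corresponds to a representation $W$ of $Q^k$. Let $G_j\cong Q^2$ be the subgroup of tuples whose entries outside position $j$ agree, and let $D\cong Q$ be the diagonal. Then (2) says that $W|_{G_j}\sim V$, where the $j$-th factor acts trivially on $V$. Restricting further gives $W|_D\sim V$.

Each step of the equivalence adds or removes a summand of dimension at most $r-d=m-1$. It therefore preserves the multiplicity of every irreducible representation of dimension $m$. So $U$ has multiplicity one in $W|_D$. Let $W_0$ be the unique $D$-invariant subspace isomorphic to $U$.

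Likewise, $W|_{G_j}$ contains a copy of $U$ on which the $j$-th factor acts trivially. Since $D\le G_j$, this copy is $W_0$. Every factor of $Q^k$ thus acts trivially on $W_0$, and so does $D$. This contradicts $W_0\cong U$. ∎

For part (b) we must switch off a subspace without switching off all its directions at the same moment. The next lemma makes this possible.

**Lemma 3.** Suppose $m(d)<d$. Every Euclidean vector bundle of rank $d$ over a paracompact space has a continuous family $(S_t)_{0\le t\le1}$ of self-adjoint endomorphisms with $S_0=I$, $S_1=-I$, and $S_t\ne0$ on every fibre.

*Proof.* Note that $d\ge3$. Let $O(d)$ act by conjugation on the space $\Xi$ of traceless symmetric matrices, with Frobenius norm $|\cdot|$. Stereographic projection identifies $\mathbb S=\Xi\cup\{\infty\}$ equivariantly with the sphere of symmetric matrices of norm $\sqrt d$. It takes $0$ to $I$ and $\infty$ to $-I$.

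*Step 1: Euler characteristics.* The numbers $\chi_j=\chi(\mathrm{Gr}_j(\mathbb R^d))$, $0<j<d$, have greatest common divisor one. Indeed, for odd $d$ we have $\chi_1=1$. For $d=2q$ we have $\chi_{2i}=\binom qi$. Given a prime $\ell$, write $q=\ell^ab$ with $\ell\nmid b$. The hypothesis gives $b>1$, and $\binom q{\ell^a}\equiv b\not\equiv0\pmod\ell$. We may therefore choose integers $n_j$ with $1+\sum_jn_j\chi_j=0$.

*Step 2: an equivariant map of degree zero.* Every sphere about the origin of $\Xi$ contains an orbit diffeomorphic to $\mathrm{Gr}_j(\mathbb R^d)$, consisting of matrices with two distinct eigenvalues. For each $j$ choose $|n_j|$ such orbits, all on different spheres, and add the orbit $\{0\}$. Take disjoint tubular neighborhoods of a small radius $\epsilon$.

Write a point of a tube as $z+v$, with $z$ in the orbit and $v$ normal to it, and define
$$\Phi(z+v)=\frac{v}{\epsilon-|v|}.$$
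On tubes with $n_j<0$, first reflect $v$ in the hyperplane orthogonal to $z$. Since $z$ is normal to the orbit, this is an orientation-reversing involution of the tube. Outside the tubes put $\Phi=\infty$.

The map $\Phi:\mathbb S\to\mathbb S$ is continuous and equivariant, and fixes $0$ and $\infty$. An unreflected tube contributes the degree of the Gauss map of its boundary. By Poincaré–Hopf, this is the Euler characteristic of the orbit. A reflected tube contributes the negative of this number. Hence $\deg\Phi=1+\sum_jn_j\chi_j=0$.

*Step 3: a section.* It suffices to treat the universal bundle over a CW model $X$ of $BO(d)$. Let $\Omega$ be the space of paths in $\mathbb S$ from $I$ to $-I$. We need a section of the associated bundle with fibre $\Omega$.

By equivariance, $\Phi$ acts on this bundle. The fibre is connected, and $\Phi$ acts as zero on $\pi_i(\Omega)=\pi_{i+1}(\mathbb S)$ because $\Phi$ is null-homotopic. So if $\zeta$ is a section over the skeleton $X_{n-1}$, then $\Phi\zeta$ extends over every $n$-cell. Sections therefore exist over every skeleton.

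Apply the same argument to the cells of $X_n\times[0,1]$, relative to its ends. It shows that $\Phi^{n+1}\zeta\simeq\Phi^{n+1}\zeta'$ for any two sections over $X_n$. Call this common class $c_n$. Since $\Phi^{n+2}\zeta=\Phi^{n+1}(\Phi\zeta)$, the class $c_{n+1}$ restricts to $c_n$. By homotopy extension we may choose representatives that extend one another. Their union is the required section. ∎

*Proof of Theorem 2(b).* By Theorem 1 it suffices to find a contraction of rank at most $2d-1$. We may construct it in $\mathcal M_{2d-1}$. Indeed, put $M'=\min(M/\lambda_d(M),1)$, with the minimum applied to eigenvalues. Then $M\mapsto dM'/\operatorname{tr}M'$ maps $\mathcal M_{2d-1}$ continuously into $\mathcal F$, preserves rank, and fixes $\mathrm{Gr}_d$.

Let $T$ shift the coordinates of $\ell_2$ forward by $d$. The operators $(1-t)I+tT$ are injective, as one sees for $t<1$ from the first nonzero coordinate. They move all subspaces continuously to subspaces $V$ orthogonal to $e_1,\dots,e_d$.

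Now take $S_t$ from Lemma 3 for the bundle of these subspaces, and follow
$$M_t=(S_t)_++t\sum_{i<d}e_ie_i^\top+\big(-\lambda_{\min}(S_t)\big)_+\,e_de_d^\top .$$
Here $\lambda_{\min}$ is computed on $V$, and the positive part $(S_t)_+$ is extended by zero on $V^\perp$. The path runs from the projector onto $V$ to $P_0=\sum_{i\le d}e_ie_i^\top$.

Let $t>0$. If $S_t\succeq0$, the first term has rank between $1$ and $d$, because $S_t\ne0$, and the other terms add $d-1$. Otherwise the first term has rank at most $d-1$, and the other terms add $d$. In both cases $M_t\in\mathcal M_{2d-1}$. ∎

## 4 Example I: Lipschitz Aggregators

The saving in Theorem 2(b) comes from iterating a map of degree zero, which gives no useful modulus of continuity. We now show that every aggregator of rank below $2d$ is ill-conditioned in high dimension.

**Theorem 3 (Stability Requires Rank $2d$).** Let $6d\le p<\infty$. Let $A$ be an $L$-Lipschitz aggregator of rank at most $2d-1$. Suppose $\|A(\mathbf P)-P\|<1/2$ whenever at least $k-1$ inputs equal $P$. Then, for an absolute constant $c>0$,
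$$L\ \ge\ \frac{c}{d^3}\sqrt{\frac{p}{\log(kp)}}.$$

*Proof.* Suppose $L$ is smaller.

*Step 1: making the spectrum almost invariant.* Let $\mathcal T$ be the set of inputs in $\mathrm{Gr}_d(\mathbb R^{6d})^k$ that, for some $j$, are constant on each of $\{i<j\}$, $\{j\}$ and $\{i>j\}$. Put $\tau=1/(16d^2)$. The volume bound for orthonormal frames gives a $(\tau/L)$-net of $\mathcal T$ with at most $k(1+64Ld^2)^{18d^2}$ points.

For uniform $g\in SO(p)$, put $\bar\lambda_i(\mathbf P)=\mathbb E\,\lambda_i(A(g\mathbf P))$. This function is $L$-Lipschitz and constant on $SO(p)$-orbits.

A function on $SO(p)$ that is $L'$-Lipschitz in Frobenius norm deviates from its mean by more than $\tau$ with probability at most $2e^{-c_0p\tau^2/L'^2}$, for an absolute constant $c_0$ [17]. We apply this with $L'=2L$, at all net points and all $i\le2d$. The logarithm of the number of events is $O(d^2\log(kp))$. For small $c$, a union bound therefore gives a rotation $g$ at which all these deviations are at most $\tau$. Passing from the net to $\mathcal T$,
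$$|\lambda_i(A(g\mathbf P))-\bar\lambda_i(\mathbf P)|\le3\tau\qquad(\mathbf P\in\mathcal T,\ i\le2d).$$

Every output has $\lambda_d+\dots+\lambda_{2d-1}\ge1$. Thus $\lambda_d\ge1/d$ and $\lambda_{2d}=0$, and some gap $\lambda_i-\lambda_{i+1}$ with $d\le i<2d$ is at least $1/d^2>12\tau$. If this holds at $A(g\mathbf P)$ with $\mathbf P\in\mathcal T$, then the same gap is positive at $A(g\mathbf P')$ for all $\mathbf P'\in\mathcal T$ in the orbit of $\mathbf P$.

*Step 2: an invariant.* Put $\mathcal B=\mathrm{Gr}_d(\mathbb R^{2d})^3$. Modulo products of classes of positive degree, $H^d(\mathcal B;\mathbb F_2)$ has the basis $y_b=w_d(\gamma_b)$, $b=1,2,3$. Let $\omega(E)$ be the class of $w_d(E)$ in this quotient. It is additive under direct sums, and it vanishes on bundles of rank less than $d$.

Write $\mathbb R^{6d}=\mathbb R^3\otimes\mathbb R^{2d}$. A *pattern* gives each machine $i$ a label $b_i\in\{1,2,3\}$ and a unit vector $u_i\in\mathbb R^3$. We require that machines with different labels have orthogonal vectors, and that the assignment be constant on three groups as in Step 1. A pattern maps $(W_1,W_2,W_3)\in\mathcal B$ to the input $(u_i\otimes W_{b_i})_i\in\mathcal T$. By orthogonality, all these inputs lie in one $SO(p)$-orbit.

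By Step 1, for each pattern $x$ some spectral bundle $E_i$ of $A(g\,\cdot)$, with $d\le i<2d$, is defined over all of $\mathcal B$. Put $\omega(x)=\omega(E_i)$. Two admissible choices differ by a bundle of rank less than $d$, so this is well defined. It has three properties.

* Moving the vectors $u_i$ continuously through patterns leaves $\omega$ unchanged. Indeed, a gap that is positive on the compact space $\mathcal B$ stays positive under small moves, and homotopic bundles are isomorphic.
* Replacing a label $b$ by $b'$ substitutes $y_{b'}$ for $y_b$. This is naturality under the map that replaces $W_b$ by $W_{b'}$.
* If at least $k-1$ machines share a vector and a label $b$, then $\omega=y_b$. Indeed, $\|A-P\|<1/2$ implies $\lambda_d>1/2>\lambda_{d+1}$, and projection maps the majority subspace isomorphically onto $E_d$.

*Step 3: changing one machine at a time.* For $0\le j\le k$, let $z_j$ assign $(1,e_1)$ to machines $i\le j$ and $(3,e_3)$ to the rest. For $j\ge1$, let $x_j$ agree with $z_j$ except that machine $j$ receives $(2,e_2)$.

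In $x_j$, replace label $3$ by $1$ and rotate $e_3$ to $e_1$. All machines except $j$ now agree, so the invariant is $y_1$. Hence $\omega(x_j)$ has no $y_2$ term.

Alternatively, replace label $2$ by $1$ and rotate $e_2$ to $e_1$, which gives $z_j$. Replacing label $2$ by $3$ and rotating $e_2$ to $e_3$ gives $z_{j-1}$. As there is no $y_2$ term, $\omega(z_j)=\omega(x_j)=\omega(z_{j-1})$. But $\omega(z_0)=y_3$ and $\omega(z_k)=y_1$, a contradiction. ∎

The proof does not use the space on which the output acts. It therefore excludes every finite $L$ when $p=\infty$.

**Remark 3 (Rotation equivariance).** If $A$ commutes with rotations, its spectrum is constant on orbits and no concentration is needed. Under the accuracy hypothesis of Theorem 3, continuity alone then forces rank at least $2d$ for all $d$ and all $p\ge6d$. Algorithm 1 attains this with the linear contraction and with $P_1$ in place of $P_0$.

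## 5 Example II: Subspace-Valued Aggregators

One may prefer an actual subspace as output, and allow it a fixed dimension $r\ge d$ as a safety margin. This is equivalent to an aggregator of constant rank $r$. The range of such an aggregator varies continuously. Conversely, a projector $\Pi$ of rank $r$ gives $(d/r)\Pi\in\mathcal F$.

**Theorem 4 (Constant Rank).**

(a) If $p<\infty$, every aggregator of constant rank that tolerates one fault has rank $p$.

(b) If $p=\infty$, the least constant rank of an aggregator that tolerates $f$ faults is $(f+1)d$.

*Proof of (a).* We use the theorem of Hopf and Serre [22]. For a compact Lie group $K$, the groups $\pi_i(K)$ are finite for even $i$, and
$$\sum_ii\cdot\operatorname{rank}\pi_i(K)=\dim K.\tag{3}$$

Suppose the rank is $r<p$, and put $h=p-r$. Then $N=\ker A$ is a continuous map into $\mathrm{Gr}_h$, with $N\cap V=0$ whenever at least $k-1$ inputs equal $V$. Fix $V_0$ and put $N_0=N(V_0,\dots,V_0)$. The stated property of $N$ does not involve the inner product, so we may choose the inner product to make $N_0\perp V_0$.

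The set $\mathcal U=\{N'\in\mathrm{Gr}_h:N'\cap V_0=0\}$ deformation retracts onto $\mathrm{Gr}_h(V_0^\perp)$, by shrinking the $V_0$-component. For odd $i$, let $\Lambda$ be the image of $\pi_i(\mathcal U,N_0)$ in the abelian group $\pi_i(\mathrm{Gr}_h,N_0)$.

Take a based map $\alpha:S^i\to SO(p)$ and put $\nu(x)=N(\alpha(x)V_0,\dots,\alpha(x)V_0)$. Homotopy groups commute with products, so $[\nu]$ is the sum of $k$ classes in which only one argument moves. Each of these lies in $\Lambda$, by fault tolerance. The map $\mu(x)=\alpha(x)^{-1}\nu(x)$ also takes values in $\mathcal U$.

Applying the same additivity to the action of $SO(p)$ gives $[\nu]=[\alpha N_0]+[\mu]$. Hence $[\alpha N_0]\in\Lambda$.

The space $\mathrm{Gr}_h(V_0^\perp)$ is a quotient of $O(p-d)$ by a compact subgroup, whose $\pi_{i-1}$ is finite. By the exact sequence of this fibration, a nonzero multiple $n[\alpha]$ has the same image in $\pi_i(\mathrm{Gr}_h)$ as some $\beta\in\pi_i(O(p-d))$. Then $n[\alpha]-\beta$ comes from the stabilizer $O(h)\times O(p-h)$ of $N_0$.

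Each of $SO(p-d)$, $SO(h)$ and $SO(p-h)$ fixes a nonzero vector, and so is conjugate in $SO(p)$ to a subgroup of $SO(p-1)$. Conjugation acts trivially on the homotopy groups of $SO(p)$. It follows that
$$\pi_i(SO(p-1))\otimes\mathbb Q\to\pi_i(SO(p))\otimes\mathbb Q$$
is onto for every odd $i$. By (3), $\dim SO(p-1)\ge\dim SO(p)$, which is false. ∎

*Proof of (b).* For the lower bound, let $E$ be the range bundle, of rank $r$, restricted to $\mathrm{Gr}_d(\mathbb R^{d+r})^k$. There are no cohomology relations in degrees at most $r$, so $w(E)$ is a well-defined polynomial in the classes $w_i(\gamma_j)$. Substitute $w_i(\gamma_j)=0$ for $0<i<d$, and $w_d(\gamma_j)=y_j$. This gives $W\in\mathbb F_2[y_1,\dots,y_k]$ with $W(0)=1$ and $\deg W\le r/d$.

Where a given set of $k-f$ inputs coincide, $A$ embeds their common tautological bundle in $E$. So setting the corresponding variables equal to $y$ makes $W$ divisible by $1+y$. Thus $W$ vanishes at every point of $\mathbb F_2^k$ with at most $f$ zero coordinates.

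Write the nonzero function $W$ on $\mathbb F_2^k$ as a multilinear polynomial in $z_j=1+y_j$, and choose a monomial of least degree. Setting its variables to one and the others to zero gives the value one. That monomial must therefore have degree at least $f+1$. Hence $r\ge(f+1)d$.

For the construction, let $J_0e_n=e_{2n}$. Let $J_1,\dots,J_{f+1}$ be isometries of $\ell_2$ with mutually orthogonal ranges supported on the odd coordinates. The subspace $E=\bigoplus_{i=1}^{f+1}J_iV_i$ has dimension $(f+1)d$ and depends continuously on the inputs.

On the set $C=\{R\le1/16\}$, Algorithm 1 provides $\widehat P$, with range $\widehat V$ and $\|\widehat P-P_{j^*}\|\le1/2$. One of the first $f+1$ inputs is within $R$ of $P_{j^*}$, and hence at distance less than one from $\widehat P$. So $K=\sum_{i=1}^{f+1}J_iP_i$ is injective on $\widehat V$.

The segments from $K$ to $J_0$ and from $J_0$ to $I$ consist of operators injective on $\widehat V$. For the first segment this follows from orthogonality of the ranges, and for the second from the first nonzero coordinate. They give a homotopy over $C$ from $K\widehat V\subseteq E$ to $\widehat V$.

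Sending a nested pair of subspaces to the smaller one is a fibre bundle over a metric space, so this homotopy lifts. We obtain subspaces $E^t$ of dimension $(f+1)d$, with $E^0=E$ and $E^1\supseteq\widehat V$. Output $E^{1-s}$ on $C$, and $E$ elsewhere. The two definitions agree at $R=1/16$. When $k-f$ inputs equal $V$, the output contains $V$. ∎

Part (a) shows that no fixed safety margin helps in $\mathbb R^p$. Even if a continuous rule keeps $p-1$ dimensions, there is a true subspace for which one machine can make the rule discard a true direction entirely. The variation of the rank in Algorithm 1 is therefore necessary.

## 6 Conclusions

We studied the rank needed to fuse subspaces continuously in the presence of faulty machines. The rank $kd$ of the geometric median can be lowered to $2d$, with absolute error and Lipschitz constants. No smaller rank admits a dimension-free Lipschitz constant. Under continuity alone, in infinite dimension, a smaller rank is possible exactly when $d\ge3$ is not twice a prime power. For outputs of constant rank we found the exact thresholds, $p$ in finite dimension and $(f+1)d$ in infinite dimension.

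Three points remain unsettled. Our bounds on $r^\star$ do not meet when $d-m(d)\ge2$. We do not know whether Theorem 2(b) holds in finite dimension without added coordinates. Finally, the threshold $p_0$ comes from a compactness argument and is not explicit.
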